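# Sparse Reinforcement Learning with Fewer Samples than Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an online algorithm for $l_1$-regularized minimization of the projected Bellman residual with $K$ features. It uses $O(K)$ memory and $O(K)$ amortized time per transition, and it converges with probability one. For well-conditioned features that satisfy a fourth-moment bound, it reaches accuracy $\epsilon$ after $\tilde O(K^{n/(n+1)}/\sqrt\epsilon+1/\epsilon^2)$ transitions, where $n=O(\log(1/\epsilon))$. Every fixed accuracy is thus reached with polynomially fewer samples than features. We also prove a lower bound for all estimators. With $K^\theta$ transitions and $\frac n{n+1}<\theta<\frac{n+1}{n+2}$, the error of the algorithm is minimax optimal up to a factor that depends only on the discount.

## 1. Introduction

Linear value function approximation is often used with many more features than the data can support. A standard remedy is to add an $l_1$ penalty to the projected Bellman residual (PBR). Qin, Li and Janoos (2014) proposed an online method for this objective, which couples regularized dual averaging (RDA) with a least mean squares (LMS) recursion and costs $O(K)$ per transition. Their main result, Theorem 4.2, asserts almost sure convergence under independent samples, linearly independent features and bounded iterates. It gives no rate. The later finite-sample bounds known to us for this objective need at least order $K$ transitions, so they miss the regime for which the penalty was introduced.

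In this paper we redesign both recursions and obtain three results at the same cost per transition.

1. The algorithm converges almost surely. No stability assumption is made, the features may be dependent, and the data may be Markovian.
2. Its sample complexity is $\tilde O(K^{n/(n+1)}/\sqrt\epsilon+1/\epsilon^2)$. General stochastic saddle-point methods give at best $\tilde O(K/\epsilon+1/\epsilon^2)$, so the first term improves in both $K$ and $\epsilon$.
3. The dependence on $K$ is optimal. Suppose that the feature Gram matrix has spectrum in $[\mu,L]$, and put
$$q=\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}.$$
With $K^\theta$ transitions and $\frac n{n+1}<\theta<\frac{n+1}{n+2}$, the minimax error lies between $\gamma^2q^{2n}/3200$ and $128q^{2n}$ for large $K$, where $\gamma$ is the discount. The lower bound holds on-policy, for problems whose solution has one nonzero entry. The term $1/\epsilon^2$ is also necessary.

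Section 2 fixes notation, and Section 3 introduces the objective and a polynomial surrogate. Section 4 presents the algorithm, its analysis and related work. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Background and Preliminaries

### 2.1. Temporal Differences

A transition is a triple $z=(\phi,r,\phi')$ with law $P$. It consists of the current features $\phi\in\mathbb R^K$, the reward, and the features of the next state under the evaluated policy. The law of the current state is arbitrary, which covers off-policy learning. For a discount $\gamma\in(0,1)$, the temporal difference of a weight vector $\beta$ is
$$\delta_\beta(z)=r+(\gamma\phi'-\phi)^\top\beta .$$
We normalize so that $\|\phi\|_\infty,\|\phi'\|_\infty,|r|\le1$, as is possible in any finite Markov decision process. For functions of $z$, the symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ refer to $L_p(P)$. For matrices and operators, $\|\cdot\|$ is the operator norm.

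Let $C=\mathbb E[\phi\phi^\top]$. The orthogonal projector onto the span of the features is $\Pi f=\phi^\top C^+\mathbb E[\phi f]$. For a polynomial $Q$, the operator $f\mapsto\phi^\top Q(C)\mathbb E[\phi f]$ is self-adjoint and vanishes on the kernel of $\Pi$. On the range of $\Pi$ its eigenvalues are $xQ(x)$, where $x$ runs over the nonzero eigenvalues of $C$. Hence
$$\|\phi^\top Q(C)\mathbb E[\phi f]\|_2\le\|CQ(C)\|\,\|f\|_2. \tag{1}$$

### 2.2. Chebyshev Approximation

Fix $0<\mu<L$ with $C\preceq LI$. The choice $L=K$ is always valid. Let $\mathsf T_j$ and $\mathsf U_j$ be the Chebyshev polynomials of the first and second kind, and define
$$c=\frac{L-\mu}4,\qquad y(x)=\frac{L+\mu-2x}{L-\mu},\qquad \tau_j=\mathsf T_j(y(0))=\frac{q^j+q^{-j}}2,$$
$$R_j(x)=\mathsf T_j(y(x))/\tau_j,\qquad Q_j(x)=(1-R_j(x))/x .$$
Recall that $|\mathsf T_j|\le1$ on $[-1,1]$, that $\mathsf T_j(\cosh\vartheta)=\cosh j\vartheta$, and that $\mathsf U_j=\sum_{l=0}^j\mathsf T_{|j-2l|}$. These facts give
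$$\tau_i\tau_j\le\tau_{i+j},\qquad |R_j(x)|\le1,\qquad|\mathsf U_j(y(x))|\le(j+1)\tau_j\quad(0\le x\le L). \tag{2}$$
They also show that $|R_j|\le2q^j$ on $[\mu,L]$, and that $R_j(x)$ decays geometrically in $j$ for each $x\in(0,\mu)$.

Define $\Pi_jf=\phi^\top Q_j(C)\mathbb E[\phi f]$ and $e_j=\|\Pi-\Pi_j\|$. Then $0\preceq\Pi_j\preceq2\Pi$, and $e_j$ always decays geometrically. If $C\succeq\mu I$, then $e_j\le2q^j$.

## 3. Sparse Reinforcement Learning

### 3.1. Lagrangian Formulation

For $\rho>0$ we study problem (12) of Qin et al. (2014):
$$\min_\beta\ F(\beta):=\tfrac12\|\Pi\delta_\beta\|_2^2+\rho\|\beta\|_1 . \tag{3}$$
Let $\beta^*$ be a minimizer and let $\mathcal E(\beta)=F(\beta)-F(\beta^*)$. Since $F(0)\le1/2$, we have $\|\beta^*\|_1\le1/(2\rho)$ and $\|\Pi\delta_{\beta^*}\|_2\le1$. Expanding the square at $\beta^*$ and using the optimality condition gives
$$\mathcal E(\beta)\ge\tfrac12\|\Pi\delta_\beta-\Pi\delta_{\beta^*}\|_2^2 . \tag{4}$$

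### 3.2. Polynomial Formulation

The projector involves all $K$ features even when $\beta^*$ is sparse. We replace it by $\Pi_n$ and set
$$F_n(\beta)=\tfrac12\langle\delta_\beta,\Pi_n\delta_\beta\rangle+\rho\|\beta\|_1 .$$

Let $\mathcal V$ consist of the origin and the $2K$ vertices of the $l_1$ ball of radius $1/(2\rho)$. Put $D=1+1/\rho$ and $f_v=\delta_v/D$, so that $|f_v|\le1$ for $v\in\mathcal V$. For a probability vector $p$ on $\mathcal V$, define $\beta(p)=\sum_vp_vv$ and
$$\Psi(p)=\tfrac12p^\top\Gamma p+\kappa^\top p,\qquad\Gamma_{vv'}=\langle f_v,\Pi_nf_{v'}\rangle,\qquad\kappa_v=\rho\|v\|_1/D^2 .$$
The matrix $\Gamma$ is positive semidefinite with entries in $[-2,2]$. Moreover,
$$F_n(\beta(p))\le D^2\Psi(p),\qquad D^2\min\Psi\le F_n(\beta^*). \tag{5}$$
The first inequality follows from the triangle inequality. For the second, represent $\beta^*$ using only the origin and the vertices that agree with its signs.

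## 4. Learning Algorithms

The inputs are $\rho,\mu,L$ and a number $\chi\ge1$. For a target accuracy $\epsilon\le1/2$, set
$$n=\Big\lceil\frac{\log(64/\epsilon)}{2\log(1/q)}\Big\rceil,\qquad N=\Big\lceil64D\sqrt{\log(2K+1)/\epsilon}\Big\rceil,$$
$$B=\Big\lceil435\chi n^3\Big(N^3+N^{3/(n+1)}(K/L)^{n/(n+1)}\Big)\Big\rceil, \tag{6}$$
$$H=\lceil\log_2(8N)\rceil,\qquad J=\big\lceil8\log\big((2K+1)HN^3\big)\big\rceil .$$

### 4.1. Chebyshev LMS

Algorithm 1 estimates $\Gamma p$ by taking $n$ large LMS steps with momentum. Each occurrence of $\hat{\mathbb E}$ is an average over $B$ fresh transitions.

**Algorithm 1** (Chebyshev LMS, with output $Y(p)$)

1. Set $f=\delta_{\beta(p)}/D$ and $\omega_0=0$.
2. For $j=0,\dots,n-1$, compute $h_j=\hat{\mathbb E}[(f-\phi^\top\omega_j)\phi]$ and set
$$\omega_1=\frac{h_0}{2c\tau_1},\qquad\omega_{j+1}=\frac{2\tau_1\tau_j\omega_j-\tau_{j-1}\omega_{j-1}+\tau_jh_j/c}{\tau_{j+1}}\quad(j\ge1).$$
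3. Return $Y=\hat{\mathbb E}\big[(f_v\,\phi^\top\omega_n)_{v\in\mathcal V}\big]$.

When $B\ll K$, the vector $\omega_n$ can be far from its mean. We will only need each coordinate of $Y$ to have small variance.

### 4.2. $L_1$-regularized PBR Minimization (Online)

The outer loop is accelerated RDA with the entropy regularizer. The coordinates of $Y$ may have heavy tails, so we locate their means by bisection and then clip. Operations on vectors are componentwise, and each occurrence of $Y$ is a new call to Algorithm 1.

**Algorithm 2** (Accelerated RDA with Chebyshev LMS, one epoch)

1. Let $p_0=\bar p_0$ be uniform on $\mathcal V$.
2. For $k=1,\dots,N$, with $\alpha_k=2/(k+1)$ and $a_k=k/8$:
   - Set $\tilde p_k=(1-\alpha_k)\bar p_{k-1}+\alpha_kp_{k-1}$ and $m=0$.
   - For $l=0,\dots,H-1$, update $m\leftarrow m+2^{-l}\operatorname{sign}\big(\sum_{j=1}^J\operatorname{sign}(Y(\tilde p_k)-m)\big)$.
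   - Let $g_k$ be $Y(\tilde p_k)$ clipped to $[m-1/N,\,m+1/N]$.
   - Set $p_k\propto\exp\big(-\sum_{s\le k}a_s(g_s+\kappa)\big)$ and $\bar p_k=(1-\alpha_k)\bar p_{k-1}+\alpha_kp_k$.
3. Return the average $\hat\beta$ of $N^2$ independent draws from $\bar p_N$.

The online algorithm runs epochs $i=1,2,\dots$ with $\epsilon=2^{-i}$. After $T$ transitions it reports the output $\beta_T$ of the last completed epoch, or zero if there is none. It stores a constant number of vectors of length $O(K)$ and spends $O(K)$ amortized operations per transition. The output of an epoch has at most $N^2=O(D^2\log(2K+1)/\epsilon)$ nonzero entries.

### 4.3. Convergence Analysis

We use the following assumptions.

**(A1)** The transitions are i.i.d. and normalized as in Section 2.1, and $C\preceq LI$.

**(A2)** $C\succeq\mu I$.

**(A3)** For every polynomial $Q$ and every function $f$ with $|f|\le1$,
$$\|\phi^\top Q(C)\mathbb E[\phi f]\|_4^4\le\chi\,\|CQ(C)\|^4 .$$

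By (1), the usual kurtosis condition $\mathbb E(\phi^\top u)^4\le\chi(u^\top Cu)^2$ for all $u$ implies (A3). Furthermore, (A3) always holds with some finite constant $\chi_0\ge1$ in place of $\chi$. Indeed, every $g$ in the feature span satisfies $\|g\|_\infty^2\le K\|g\|_2^2/\lambda_+$, where $\lambda_+$ is the least nonzero eigenvalue of $C$. Only (A1) is assumed unless we say otherwise.

#### 4.3.1. Chebyshev LMS

**Proposition 4.1.** *The output of Algorithm 1 satisfies $\mathbb EY=\Gamma p$. With $\Lambda=16n^2K/(LB)$, every $v\in\mathcal V$ satisfies*
$$\operatorname{Var}Y_v\le\frac{160\chi_0n^3}{B}(1+\Lambda)^n\le\frac{\chi_0}{\chi}N^{-3}.$$

*Proof.* Let $\omega^\circ=C^+\mathbb E[\phi f]$. Then $h_j=C(\omega^\circ-\omega_j)+\xi_j$, where the $\xi_j$ are martingale differences. The vectors $d_j=\tau_j(\omega_j-\omega^\circ)$ satisfy
$$d_1=y(C)d_0+\frac{\xi_0}{2c},\qquad d_{j+1}=2y(C)d_j-d_{j-1}+\frac{\tau_j\xi_j}c .$$
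Solving this Chebyshev recurrence gives
$$\omega_j=Q_j(C)\mathbb E[\phi f]+\sum_{i<j}G_{ji}\xi_i,\qquad G_{ji}=\frac{\tau_i}{c\tau_j}\mathsf U_{j-1-i}(y(C)), \tag{7}$$
with an extra factor $1/2$ in $G_{j0}$. Since $f=\sum_vp_vf_v$, we get $\mathbb EY_v=\langle f_v,\Pi_nf\rangle=(\Gamma p)_v$. By (2), $\tau_1\tau_i\tau_{j-1-i}\le\tau_j$, and therefore
$$\|G_{ji}\|\le\frac n{c\tau_1}\le\frac{4n}L .$$

For a fixed transition $z$, define the following moments over the randomness of the algorithm:
$$s_j(z)=\operatorname{Var}\big(\phi(z)^\top\omega_j\big),\qquad t_j(z)=\mathbb E\big(f(z)-\phi(z)^\top\omega_j\big)^2 .$$
Then $t_j=(f-\Pi_jf)^2+s_j$. Since $\|CQ_j(C)\|\le2$, we have $\|f-\Pi_jf\|_4\le3\chi_0^{1/4}$. Hence $\|t_j\|_2\le9\sqrt{\chi_0}+\|s_j\|_2$.

Each batch is independent of the past, so every fixed vector $u$ satisfies
$$\mathbb E(u^\top\xi_i)^2\le B^{-1}\big\langle t_i,(\phi^\top u)^2\big\rangle . \tag{8}$$
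By (7), (8) and the orthogonality of martingale differences,
$$s_j(z)\le\frac1B\sum_{i<j}\int\big(\phi(z)^\top G_{ji}\phi(z')\big)^2\,t_i(z')\,P(dz').$$
Each kernel in this sum is symmetric and nonnegative. Its integral over $z'$ is $\phi(z)^\top G_{ji}CG_{ji}\phi(z)\le16n^2K/L$. By the Schur test, the same number bounds its operator norm on $L_2(P)$. Thus $\|s_j\|_2\le\Lambda\sum_{i<j}\|t_i\|_2$, and induction gives
$$\|t_j\|_2\le9\sqrt{\chi_0}+\|s_j\|_2\le9\sqrt{\chi_0}\,(1+\Lambda)^j .$$

Now condition on $\omega_n$ and apply the law of total variance. Using (8) and the Cauchy–Schwarz inequality,
$$\operatorname{Var}Y_v\le\frac{\|\Pi_nf\|_2^2+\|s_n\|_1}B+\frac1B\sum_{i<n}\|t_i\|_2\,\big\|\phi^\top G_{ni}\mathbb E[\phi f_v]\big\|_4^2 .$$
The matrix $G_{ni}$ is a polynomial in $C$ with $\|CG_{ni}\|\le4n$, so the last factor is at most $16n^2\sqrt{\chi_0}$. The right side is therefore at most $(13+144n^3)\chi_0(1+\Lambda)^n/B$. This proves the first bound.

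Separating the cases $\Lambda\le1/n$ and $\Lambda>1/n$ gives $(1+\Lambda)^n\le\max\{e,(2n\Lambda)^n\}$. By (6), we have $B\ge160e\chi n^3N^3$ and $B^{n+1}\ge160\chi n^3N^3(32n^3K/L)^n$. These give the second bound. □

**Proposition 4.2.** *Suppose that $\operatorname{Var}Y_v(p)\le\nu\le1/(64N^2)$ for all $v$ and $p$. Let $\zeta_k=g_k-\Gamma\tilde p_k$. Call round $k$ good if its final center satisfies $\|m-\Gamma\tilde p_k\|_\infty\le1/(2N)$.*

*Then $\|\zeta_k\|_\infty\le5$ always, and round $k$ is good with probability at least $1-N^{-3}$ given the past. Conditionally on the past and on a good center,*
$$\|\zeta_k\|_\infty\le\frac3{2N},\qquad\mathbb E\zeta_{k,v}^2\le\nu,\qquad|\mathbb E\zeta_{k,v}|\le\frac{N\nu}2 .$$

*Proof.* Write $\ell=(\Gamma\tilde p_k)_v$. The first claim holds because $|\ell|\le2$ and $|m_v|\le2$.

Suppose that $|m_v-\ell|>2\sqrt\nu$ at some bisection step. By Chebyshev's inequality, each vote then points toward $\ell$ with probability at least $3/4$. By Hoeffding's inequality, the majority fails to do so with probability at most $e^{-J/8}$. With probability at least $1-N^{-3}$, no such failure occurs for any coordinate or step.

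On that event, induction shows that $|m_v-\ell|\le2^{1-l}+2\sqrt\nu$ after $l$ steps. The reason is that the next step has length at most $2^{-l}$, and it either moves by $2^{-l}$ toward $\ell$ or starts within $2\sqrt\nu$ of $\ell$. For $l=H$ the bound is at most $1/(2N)$.

For a good center, the clipping interval contains $[\ell-\frac1{2N},\ell+\frac1{2N}]$ and lies within $\frac3{2N}$ of $\ell$. Thus $|\zeta_{k,v}|\le\min\{\frac3{2N},|Y_v-\ell|\}$. The bias is at most $\mathbb E(|Y_v-\ell|-\frac1{2N})_+\le N\nu/2$, because $(x-a)_+\le x^2/(4a)$. □

#### 4.3.2. Accelerated RDA

**Lemma 4.1.** *Under the hypothesis of Proposition 4.2 with $\nu\ge N^{-3}$, the output of Algorithm 2 satisfies*
$$\mathbb EF_n(\hat\beta)-F_n(\beta^*)\le D^2\Big(\frac{17\log(2K+1)}{N^2}+2N\nu\Big).$$

*Proof.* Let $p^*$ minimize $\Psi$, with value $\Psi^*$. Put $A_k=k(k+1)/16$, so that $\alpha_k=a_k/A_k$ and $A_k\alpha_k^2\le1/4$. We have $\bar p_k-\tilde p_k=\alpha_k(p_k-p_{k-1})$ and $|\Gamma_{vv'}|\le2$. Expanding $\Psi$ at $\tilde p_k$ and using convexity therefore gives
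$$A_k(\Psi(\bar p_k)-\Psi^*)\le A_{k-1}(\Psi(\bar p_{k-1})-\Psi^*)+a_k\nabla\Psi(\tilde p_k)^\top(p_k-p^*)+\tfrac14\|p_k-p_{k-1}\|_1^2 .$$
By Pinsker's inequality, the last term is at most $\frac12\mathrm{KL}(p_k\|p_{k-1})$. Also $\nabla\Psi(\tilde p_k)=g_k+\kappa-\zeta_k$, and the exponential update gives the identity
$$a_k(g_k+\kappa)^\top(p_k-p^*)=\mathrm{KL}(p^*\|p_{k-1})-\mathrm{KL}(p^*\|p_k)-\mathrm{KL}(p_k\|p_{k-1}).$$
Hence the potential $\Theta_k=A_k(\Psi(\bar p_k)-\Psi^*)+\mathrm{KL}(p^*\|p_k)$ satisfies
$$\Theta_k-\Theta_{k-1}\le a_k\zeta_k^\top(p^*-p_k)-\tfrac12\mathrm{KL}(p_k\|p_{k-1}). \tag{9}$$
The right side is always at most $10a_k$.

In a good round, put $X_v=2a_k(\zeta_k^\top p_{k-1}-\zeta_{k,v})$. Then $|X_v|\le1$ and $X^\top p_{k-1}=0$. The variational formula for relative entropy, with $e^x\le1+x+x^2$ for $x\le1$, yields
$$a_k\zeta_k^\top(p_{k-1}-p_k)-\tfrac12\mathrm{KL}(p_k\|p_{k-1})\le\tfrac12\log\sum_vp_{k-1,v}e^{X_v}\le2a_k^2\sum_vp_{k-1,v}\zeta_{k,v}^2 .$$
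The remaining part of (9) is $a_k\zeta_k^\top(p^*-p_{k-1})$, whose conditional mean is at most $a_kN\nu$. Since $a_k\le N/8$ and $N\ge64$,
$$\mathbb E[\Theta_k-\Theta_{k-1}]\le2a_k^2\nu+a_kN\nu+10a_kN^{-3}\le2a_kN\nu .$$
Summing and using $\Theta_0\le\log(2K+1)$ gives
$$\mathbb E\Psi(\bar p_N)-\Psi^*\le16\log(2K+1)/N^2+2N\nu .$$

Finally, $\hat\beta=\beta(\hat p)$, where $\hat p$ is the empirical law of the $N^2$ draws. Given $\bar p_N$,
$$\mathbb E\Psi(\hat p)-\Psi(\bar p_N)=\frac1{2N^2}\Big(\sum_v\bar p_{N,v}\Gamma_{vv}-\bar p_N^\top\Gamma\bar p_N\Big)\le\frac1{N^2}.$$
The claim now follows from (5). □

The next lemma shows that the polynomial approximation error enters squared. This is what allows the upper bound to meet the lower bound.

**Lemma 4.2.** *If $e_n\le1/2$, then $\mathcal E(\beta)\le4(F_n(\beta)-F_n(\beta^*))+8e_n^2$ for every $\beta$.*

*Proof.* Put $x=\Pi\delta_{\beta^*}$, $d=\Pi\delta_\beta-x$ and $\mathcal E=\mathcal E(\beta)$. Then $\|x\|_2\le1$, and $\|d\|_2^2\le2\mathcal E$ by (4). Therefore
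$$\mathcal E-\big(F_n(\beta)-F_n(\beta^*)\big)=\langle x,(\Pi-\Pi_n)d\rangle+\tfrac12\langle d,(\Pi-\Pi_n)d\rangle\le e_n\sqrt{2\mathcal E}+e_n\mathcal E .$$
The right side is at most $\frac34\mathcal E+2e_n^2$. □

**Theorem 4.1.** *The online algorithm has the following properties.*

*(a) Under (A1) alone, the distance from $\beta_T$ to the solution set of (3) tends to zero with probability one.*

*(b) Under (A1)–(A3), let $\epsilon=2^{-i}$ with $i\ge1$, and let $n$ be as in (6). Then $\mathbb E\,\mathcal E(\beta_T)\le\epsilon$ for all $T\ge T(\epsilon)$, where*
$$T(\epsilon)=\chi\cdot\tilde O\Big(\frac{K^{n/(n+1)}}{\sqrt\epsilon}+\frac1{\epsilon^2}\Big).$$
*Here $\tilde O$ hides a fixed power of $\log(K/\epsilon)$ and a constant that depends only on $\rho,\mu,L$.*

*(c) Part (a) also holds when the transitions form a finite irreducible aperiodic Markov chain with stationary law $P$. In that case, an epoch that needs $S$ samples keeps every $\lceil\log_2S\rceil^2$-th transition.*

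*Proof.* We begin with (b). Proposition 4.1 allows $\nu=N^{-3}$, and $e_n^2\le4q^{2n}\le\epsilon/16$. By Lemmas 4.1 and 4.2, epoch $i$ returns a point with
$$\mathbb E\,\mathcal E(\hat\beta)\le76D^2\log(2K+1)/N^2+\epsilon/2\le\epsilon .$$
Later epochs satisfy smaller bounds. Epoch $i$ uses $N(HJ+1)(n+1)B$ transitions. Here $n,H,J$ are $\tilde O(1)$ and $N=\tilde O(\epsilon^{-1/2})$. Since $\epsilon\ge q^{2n}$, we have $\epsilon^{-1/(n+1)}\le q^{-2}$, so $N^{3/(n+1)}=\tilde O(1)$. Substituting (6) and summing over the first $i$ epochs proves (b).

For (a), take $\nu=\max\{1,\chi_0/\chi\}N^{-3}$. In all late epochs, $\nu\le1/(64N^2)$ and $e_n\le1/2$. The two lemmas then bound the expected error of epoch $i$ by $O(2^{-i})+8e_n^2$. This is summable, because $n$ grows linearly in $i$ and $e_n$ decays geometrically. Hence $\mathcal E(\beta_T)\to0$ almost surely. The outputs lie in a compact ball and $F$ is continuous, which proves (a).

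For (c), there is a $t_0$ such that the $k$-step law from any start is within $2^{-\lfloor k/t_0\rfloor}$ of $P$ in total variation. Once $\log_2S\ge3t_0$, the retained sample is within $S\cdot S^{-3}$ of an i.i.d. sample. On the ball we have $\mathcal E\le D^2$, and $S\ge N$. The expected error of epoch $i$ therefore increases by at most $D^2/N^2\le2^{-i}$, and the errors remain summable. □

### 4.4. Related Work

The objective (3) is the population form of the $l_1$-PBR problem of Geist and Scherrer (2012). Pairing RDA (Xiao, 2010) with the LMS recursion of gradient TD (Sutton et al., 2009) is the idea of Qin et al. (2014). Their proof treats a variant in which $\beta$ is a constant multiple $\varsigma$ of the thresholded average negative gradient. The equilibrium of that variant satisfies $0\in\partial F(\beta)+\beta/\varsigma$, so it minimizes $F+\|\beta\|_2^2/(2\varsigma)$. Theorem 4.1 concerns $F$ itself, uses a different algorithm, and does not rely on their result.

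Liu et al. (2015) bound the duality gap of projected GTD2 by $O(K/\sqrt T)$. Mahadevan et al. (2026) prove stability and convergence of two-timescale recursions under Markov noise, so the main advance in Theorem 4.1 is part (b). For composite saddle-point problems that are strongly convex on one side, Zhao (2022) obtains stochastic terms of order $\sigma_1^2/(\mu\epsilon)+\sigma_2^2/\epsilon^2$, up to logarithms. In the saddle-point form of (3), $\sigma_1^2$ is the variance of the LMS direction. In the worst case it has order $\operatorname{tr}C\ge\mu K$, which gives the benchmark quoted in Section 1. Bounds logarithmic in $K$ are known for other targets (Ghavamzadeh et al., 2011; Geist et al., 2012; Hao et al., 2021). Section 5 rules out such bounds for (3).

The closest statistical work is that of Kong and Valiant (2018). They estimate the noise variance in linear regression from $K^{1-1/O(\log(1/\epsilon))}$ samples, and they prove a lower bound of that form for Gaussian designs. We take from them the idea of estimating polynomials of an unknown covariance without bias; see also Chen et al. (2024). Their target is a scalar, and their guarantee for unknown covariance assumes a linear model with independent noise. We find a minimizer in one pass with $O(K)$ memory and no model for the temporal differences. Our lower bound also matches at each degree $n$, with constants free of the condition number.

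The Chebyshev iteration is classical (Golub and Varga, 1961). The outer loop follows accelerated stochastic methods (Xiao, 2010; Lan, 2012), with clipping around a reference gradient as in Nazin et al. (2019). The final sampling step is Maurey's sparsification. In Section 5 we hide a parity along a path, a device from quantum query complexity (Berry et al., 2007; Montanaro and Shao, 2024), and combine it with the standard birthday bound for multiple collisions.

## 5. Lower Bounds

Let $\mathcal P(K,\mu,L,\chi)$ be the class of transition laws that satisfy (A1)–(A3). An estimator is any randomized function of $T$ transitions, with no limit on time or memory.

### 5.1. Signed Chains

Fix an integer $n\ge0$ and suppose that $\mu\le1/8$. Put
$$d=K-1,\qquad\bar L=\max\{L,1\},\qquad\lambda=\sqrt{\min\{L,1\}},\qquad M=\Big\lfloor\frac d{8(n+1)\bar L}\Big\rfloor,$$
and assume that $M\ge1$. Choose $M$ disjoint blocks of standard basis vectors $e_{b,0},\dots,e_{b,n}$ of $\mathbb R^d$. Block $b$ carries $n+2$ signs $\sigma_{b,0},\dots,\sigma_{b,n+1}$. Their product is the same number $h\in\{\pm1\}$ in every block.

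For $n\ge1$, let $w=c(1-q)/q=\mu+c(1-q)$. For $n=0$, let $w=\mu/2$. Each *type* $k$ has a probability $\pi_k$ and a vector $a_k\in\mathbb R^d$:

| Type | $\pi_k$ | $a_k$ |
|---|---|---|
| left end of block $b$ | $1/(4M)$ | $\sqrt w\,e_{b,0}$ |
| link $i=1,\dots,n$ of block $b$ | $1/(4M(n+1))$ | $\sqrt c\,(e_{b,i-1}-\sigma_{b,i}e_{b,i})$ |
| right end of block $b$ | $1/(4M)$ | $\sqrt w\,e_{b,n}$ |
| ground, one for each basis vector $e$ other than the $e_{b,0}$ and $e_{b,n}$ | $1/(4d)$ | $\sqrt\mu\,e$ |
| idle | the remainder | $0$ |

A state is a triple $x=(u,s,k)$, where $u$ and $s$ are uniform signs, $k\sim\pi$, and the three are independent. Let $W$ be a $d\times d$ orthogonal matrix whose entries are at most $\sqrt{2/d}$ in absolute value, such as the discrete Hartley matrix.

Let $f=s\sigma_{b,0}$ on the left end of block $b$, and let $\psi=s\sigma_{b,n+1}$ on its right end. Both functions vanish on all other types. The features and reward are
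$$\phi=(\lambda u,\varphi),\qquad\varphi=sWa_k/\sqrt{\pi_k},\qquad r=(u+f)/2 .$$
The next state has a fresh pair $(s',k')$ and, independently, a sign $u'$ with conditional mean $\psi(x)$. Since $\mathbb E\psi=0$, the law of $x$ is stationary, and it is reached in two steps from any state. The problem is therefore on-policy.

**Proposition 5.1.** *This law belongs to $\mathcal P(K,\mu,L,81(n+1)\bar L)$. Moreover, $\langle\Pi f,\Pi\psi\rangle=h\iota$ and $\|\Pi\psi\|_2^2=\upsilon$, where $\iota\in[q^n/8,1/4]$ and $\upsilon\le1/4$ do not depend on the signs.*

*Proof.* We have $\|\varphi\|_\infty^2\le2\|a_k\|_1^2/(d\pi_k)$. This is at most $8LM(n+1)/d\le1$ for ends and links, and it equals $8\mu\le1$ for ground types.

Next, $C=\operatorname{diag}(\lambda^2,WZW^\top)$ with $Z=\sum_ka_ka_k^\top$. The matrix $Z$ is block diagonal and equals $\mu I$ outside the blocks. Let $n\ge1$. The block $Z_b$ is tridiagonal with off-diagonal entries $-c\sigma_{b,i}$. Its diagonal entries are $w+c=c/q$ at the two ends and $\mu+2c=c(q+1/q)$ elsewhere. Gershgorin's theorem places its spectrum in $[\mu,\mu+4c]=[\mu,L]$. Direct multiplication verifies the Kac–Murdock–Szegő formula
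$$(Z_b^{-1})_{ij}=\frac{q^{j-i}}{w(1+q)}\,\sigma_{b,i+1}\cdots\sigma_{b,j}\qquad(i\le j).$$
We also have
$$\mathbb E[\varphi f]=\sqrt{\tfrac w{4M}}\sum_b\sigma_{b,0}We_{b,0},\qquad\mathbb E[\varphi\psi]=\sqrt{\tfrac w{4M}}\sum_b\sigma_{b,n+1}We_{b,n}. \tag{10}$$
It follows that $\iota=q^n/(4(1+q))$ and $\upsilon=1/(4(1+q))$. For $n=0$ we have $Z=\mu I$ and $\iota=\upsilon=1/8$.

To check (A3), let $|f_0|\le1$ and $\|CQ(C)\|\le1$. Split $g=\phi^\top Q(C)\mathbb E[\phi f_0]$ as $g_0+g_1$, according to the two parts of $\phi$. Then $|g_0|\le1$.

Group the non-idle types into cells, with one cell for each block and one for each remaining ground type. Every cell $\mathcal C$ has probability at most $1/M$. Since $Z$ is block diagonal, $g_1\mathbf 1_{\mathcal C}$ depends only on $f_0\mathbf 1_{\mathcal C}$, and (1) gives $\mathbb E[g_1^2\mathbf 1_{\mathcal C}]\le1/M$. The value of $g_1^2$ depends only on the type, and each non-idle type has probability at least $1/(4d)$. Hence $g_1^2\le4d/M\le64(n+1)\bar L$. Since $\|g\|_2\le1$, we conclude that $\|g\|_4^4\le\|g\|_\infty^2\le81(n+1)\bar L$. □

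**Theorem 5.1.** *Suppose that $\mu\le1/8$, that $4L\log(32d)/d\le\rho^2\le\lambda^2/16$, and that $1\le T\le M^{(n+1)/(n+2)}$. For every estimator $\hat\beta$ there is an on-policy law in $\mathcal P(K,\mu,L,81(n+1)\bar L)$, whose minimizer has exactly one nonzero entry, such that*
$$\mathbb P\Big(\mathcal E(\hat\beta)\ge\frac{\gamma^2q^{2n}}{800}\Big)\ge\frac14 .$$
*The same holds if the transitions come from one stationary trajectory.*

*Proof.* Draw $h$ uniformly. Then draw the signs of each block independently and uniformly, subject to their product being $h$.

We first identify the minimizer. Write $\beta=(t/\lambda,\beta')$ with $\beta'\in\mathbb R^d$. Conditioning on the current state gives
$$\Pi\delta_\beta=(\tfrac12-t)u+\Pi(\tfrac12f+\gamma t\psi)-\varphi^\top\beta', \tag{11}$$
where the first term is orthogonal to the others. On the line $\beta'=0$, the function $F$ is minimized at
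$$t_h=\frac{\frac12-\rho/\lambda-h\gamma\iota/2}{1+\gamma^2\upsilon}\in(0,1).$$
By Proposition 5.1, $|t_+-t_-|\ge\gamma q^n/10$.

Given $h$, each coordinate in (10) is a sum of independent uniform signs whose squared coefficients total at most $L/(2d)$. By Hoeffding's inequality, all $2d$ coordinates are at most $\rho/2$ in absolute value, except with probability at most $4d\,e^{-\rho^2d/(4L)}\le1/8$. Call such signs *regular*.

At the point $(t_h/\lambda,0)$, the derivative of the smooth part of $F$ in $\beta'_j$ is $-\langle\varphi_j,\frac12f+\gamma t_h\psi\rangle$. For regular signs its absolute value is at most $3\rho/4<\rho$. This point is then the unique minimizer, and (4) and (11) give
$$\mathcal E(\beta)\ge\tfrac12(t-t_h)^2 . \tag{12}$$

We next show that the data say little about $h$. The transitions involve at most $2T$ independent types, whose law does not depend on the signs. Call a block *complete* if both of its ends and all of its links occur. Each of these $n+2$ types has probability at most $1/(4M)$. Hence some block is complete with probability at most
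$$M\Big(\frac{2T}{4M}\Big)^{n+2}\le2^{-(n+2)}\le\frac14 .$$
Given the types, the law of the data depends only on the signs attached to the ends and links that occur. If no block is complete, these signs are independent and uniform under both values of $h$. The two mixture laws are therefore within $1/4$ in total variation, and every test of $h$ errs with probability at least $3/8$.

Consider the test that chooses the $t_h$ nearest to the value of $t$ in $\hat\beta$. With probability at least $3/8-1/8$, it errs and the signs are regular. On this event (12) gives $\mathcal E(\hat\beta)\ge\frac12(\gamma q^n/20)^2$. Some fixed regular choice of signs must therefore satisfy the claim. □

**Corollary 5.1.** *Fix $\gamma$, $\mu\le1/8$, $L>\mu$, $0<\rho\le\lambda/4$, an integer $n\ge0$, and $\theta\in(\frac n{n+1},\frac{n+1}{n+2})$. Let $T=\lceil K^\theta\rceil$ and $81(n+1)\bar L\le\chi\le K^{o(1)}$. Then, for all large $K$,*
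$$\frac{\gamma^2q^{2n}}{3200}\le\inf_{\hat\beta}\sup_{\mathcal P}\mathbb E\,\mathcal E(\hat\beta)\le\sup_{\mathcal P}\mathbb E\,\mathcal E(\beta_T)\le128\,q^{2n},$$
*where $\mathcal P=\mathcal P(K,\mu,L,\chi)$.*

*Proof.* The hypotheses of Theorem 5.1 hold for large $K$, which gives the lower bound. We always have $\mathbb E\,\mathcal E(\beta_T)\le1/2$, so for the upper bound we may assume that $128q^{2n}<1/2$. Choose $i$ with $64q^{2n}\le2^{-i}<128q^{2n}$. The degree used in epoch $i$ is at most $n$. Theorem 4.1(b) then gives $T(2^{-i})\le K^{n/(n+1)+o(1)}\le T$. □

One algorithm attains these bounds for all such $\theta$ at once. For $\chi=\log K$, the corollary shows that the optimal exponent of $K$ in the sample complexity at accuracy $\epsilon$ is
$$1-(2+o(1))\frac{\log(1/q)}{\log(1/\epsilon)}\qquad(\epsilon\to0).$$
If $q<\gamma/640$, the error ranges for consecutive $n$ are disjoint. The minimax error then jumps at each of the sample sizes $K^{1/2},K^{2/3},K^{3/4},\dots$

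### 5.2. Two Competing Features

**Proposition 5.2.** *Let $K\ge2$, $\mu\le\gamma^2/25$ and $\varrho:=\rho/\sqrt\mu\le1/2$. Every estimator has $\mathbb E\,\mathcal E(\hat\beta)\ge\varrho/(8\sqrt T)$ for some law in $\mathcal P(K,\mu,L,3)$.*

*Proof.* Let $u$ be uniform on $\{\pm1\}^K$, and set $\phi=\sqrt\mu\,u$ and $r=u_1$. Then $C=\mu I$, and the kurtosis condition holds with constant $3$. Put $\eta=1/(2\sqrt T)$ and $a=(1+h\eta,1-h\eta,0,\dots,0)$ for $h=\pm1$. Given $u$, let the $\phi'_j$ be independent signs with means $\sqrt\mu(u_j-a_ju_1)/\gamma\in[-\frac12,\frac12]$. The objective is then
$$F_h(\beta)=\tfrac12(1-\sqrt\mu\,a^\top\beta)^2+\rho\|\beta\|_1 .$$
Its minimum is $G(\varrho/(1+\eta))$, where $G(x)=x-x^2/2$. By convexity in $a$, we have $\frac12(F_++F_-)\ge G(\varrho)$ everywhere. The two errors of any $\beta$ therefore average to at least $G(\varrho)-G(\varrho/(1+\eta))\ge\varrho\eta/3$.

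The two laws differ in two conditional means, each by at most $2\eta/5$. Bounding relative entropy by chi-square divergence shows that one transition contributes at most $2\cdot\frac43(2\eta/5)^2\le\eta^2/2$. By Pinsker's inequality, the two sample laws are within $1/4$ in total variation. The average risk is thus at least $\frac34\cdot\frac{\varrho\eta}3=\varrho/(8\sqrt T)$. □

For these parameters and fixed $\chi\ge3$, Theorem 4.1(b) gives error $\tilde O(T^{-1/2})$ whenever $T\ge K^{4/3}$. The algorithm is therefore optimal up to logarithms in that range as well.

## 6. Conclusion

We have strengthened the convergence guarantee for online $l_1$-regularized PBR minimization to a finite-sample bound that is sublinear in the number of features, and we have shown that its dependence on $K$ is optimal among all estimators. The numerical constants have not been optimized. Two questions remain. For $K\le T<K^{4/3}$, our upper and lower bounds do not meet. Also, the signed chains satisfy (A3) but do not have bounded kurtosis in every direction, so we do not know whether the thresholds are the same for that smaller class.

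## References

Berry, D. W., Ahokas, G., Cleve, R., and Sanders, B. C. Efficient quantum algorithms for simulating sparse Hamiltonians. *Communications in Mathematical Physics*, 270, 2007.

Chen, X., Liu, L., and Mukherjee, R. Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103, 2024.

Geist, M. and Scherrer, B. $l_1$-penalized projected Bellman residual. In *Recent Advances in Reinforcement Learning*, 2012.

Geist, M., Scherrer, B., Lazaric, A., and Ghavamzadeh, M. A Dantzig selector approach to temporal difference learning. In *ICML*, 2012.

Ghavamzadeh, M., Lazaric, A., Munos, R., and Hoffman, M. Finite-sample analysis of Lasso-TD. In *ICML*, 2011.

Golub, G. H. and Varga, R. S. Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. *Numerische Mathematik*, 3, 1961.

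Hao, B., Duan, Y., Lattimore, T., Szepesvári, C., and Wang, M. Sparse feature selection makes batch reinforcement learning more sample efficient. In *ICML*, 2021.

Kong, W. and Valiant, G. Estimating learnability in the sublinear data regime. In *NeurIPS*, 2018. Full version: arXiv:1805.01626.

Lan, G. An optimal method for stochastic composite optimization. *Mathematical Programming*, 133, 2012.

Liu, B., Liu, J., Ghavamzadeh, M., Mahadevan, S., and Petrik, M. Finite-sample analysis of proximal gradient TD algorithms. In *UAI*, 2015.

Mahadevan, V., Chen, C., Liu, S. D., and Zhang, S. Convergence of two-timescale Markovian stochastic approximations with applications in reinforcement learning. arXiv:2605.31172, 2026.

Montanaro, A. and Shao, C. Quantum and classical query complexities of functions of matrices. In *STOC*, 2024.

Nazin, A. V., Nemirovsky, A. S., Tsybakov, A. B., and Juditsky, A. B. Algorithms of robust stochastic optimization based on mirror descent method. *Automation and Remote Control*, 80, 2019.

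Qin, Z., Li, W., and Janoos, F. Sparse reinforcement learning via convex optimization. In *ICML*, 2014.

Sutton, R. S., Maei, H. R., Precup, D., Bhatnagar, S., Silver, D., Szepesvári, C., and Wiewiora, E. Fast gradient-descent methods for temporal-difference learning with linear function approximation. In *ICML*, 2009.

Xiao, L. Dual averaging methods for regularized stochastic learning and online optimization. *Journal of Machine Learning Research*, 11, 2010.

Zhao, R. Accelerated stochastic algorithms for convex-concave saddle-point problems. *Mathematics of Operations Research*, 47, 2022. arXiv:1903.01687.
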